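# Optimal designs for smoothing splines: an explicit solution in the cubic case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximate designs for estimating a regression function on $[-1,1]$ by a smoothing spline. The $G$-criterion is the largest pointwise minimax risk of linear estimators over a Sobolev ball. The $D$-criterion is the determinant of the penalized information matrix in a basis normalized by the penalty. The optimal designs depend on the sample size $n$ and the smoothing parameter $\lambda$ only through $N=n/\lambda$. For the cubic smoothing spline we determine the $D$-optimal design explicitly for every $N$. It has two support points if $N\le 6$ and three if $6<N\le 15+3\sqrt{13}$. For larger $N$ it consists of four atoms and a density which is a quadratic polynomial in the Weierstrass elliptic function. This design is $G$-optimal if and only if $N\le 15+3\sqrt{13}$, and its $G$-efficiency always exceeds $0.985$. For a penalty of any order $m$ and large $N$, the $G$-optimal design has exactly constant risk and a smooth density outside two boundary layers, and the $G$-efficiency of the uniform design tends to $1/(2m)$.

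Keywords and Phrases: smoothing spline, $D$- and $G$-optimal designs, equivalence theorem, Riccati equation, elliptic function

AMS Subject Classification: Primary 62K05; Secondary 62G08, 65D10

# 1 Introduction

Suppose that we observe

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

at points $t_i\in[-1,1]$, not necessarily distinct, with uncorrelated centered errors of variance $\sigma^2$. The function $g$ belongs to the class $\mathcal F_\rho=\{g:\int (g^{(m)})^2\le\rho^2\}$. It is estimated by the smoothing spline, which minimizes

$$\sum_{i=1}^n (Y_i-g(t_i))^2+\lambda\int_{-1}^1 (g^{(m)})^2,\qquad \lambda=\sigma^2/\rho^2 .\tag{1.2}$$

The cubic case $m=2$ is the one in common use [see Wahba (1990)]. At every point this estimate is minimax among linear estimates [see Speckman (1979) or Li (1982)]. We ask where the observations should be taken.

Designs for splines with fixed knots belong to the classical theory [see e.g. Studden and VanArman (1969)]. Spruill (1984) considered minimax extrapolation to a single point, Müller (1984) derived asymptotic designs for kernel estimates, and Plaskota (1996) treats approximation from noisy data in related settings. The design problem for (1.2) was posed by Dette, Melas and Pepelyshev (2011). They introduced $D$- and $G$-criteria, proved invariance and symmetry properties, and compared numerically computed designs with the uniform design. They also observed that the equivalence of the two criteria, due to Kiefer and Wolfowitz (1960), breaks down. Recent work on designs for kernel methods gives explicit solutions for Markov processes observed without noise [Dette and Solinus (2026)] and bounds for noise-free recovery from kernel $D$-optimal designs [Neumayer and Ullrich (2026)]. Designs consisting of boundary atoms and a density also occur, for a different reason, in parametric regression with correlated errors [Dette, Pepelyshev and Zhigljavsky (2016)]. We know of no explicit solution for the cubic smoothing spline which covers all values of $\lambda$.

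This paper gives such a solution in the sense of approximate design theory. Our criteria are those of Dette, Melas and Pepelyshev (2011) with two changes, which are explained in Section 2. The determinant is normalized so that it does not depend on the scaling of the spline basis, and the risk between the design points includes the interpolation error. Section 2 also shows how to pass to exact designs. In Section 3 we prove that, for a symmetric design and $m=2$, constant risk on a central interval forces the design density to be a quadratic polynomial in an elliptic function.

Section 4 contains the main results, which concern $m=2$. We find the $D$-optimal design for every $N=n/\lambda$ (Theorem 4.1). It is $G$-optimal exactly when $N\le15+3\sqrt{13}$ (Theorem 4.2), and its maximal risk always exceeds the best possible value by less than $1.53\%$ (Theorem 4.3). In Section 5 we treat arbitrary $m$ and large $N$. We describe the $G$-optimal design outside two boundary layers, and we show that the uniform design asymptotically loses a factor $2m$ in maximal risk. Section 6 gives examples. The form of the $G$-optimal design inside the boundary layers remains open for $m\ge2$.

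# 2 The minimax risk and the optimality criteria

Let $I$ be a compact interval and $H=H^m(I)$ the Sobolev space. A *design of size $N$* is a nonnegative measure $\mu$ on $I$ with total mass $N$. The points $t_1,\dots,t_n$ correspond to $\mu=\lambda^{-1}\sum\delta_{t_i}$, so that $N=n/\lambda$, and $\mu/N$ is an approximate design in the usual sense. Put

$$Q_\mu(f,h)=\int_I f^{(m)}h^{(m)}dt+\int_I fh\,d\mu,\qquad Q_\mu(f)=Q_\mu(f,f).$$

If $\mu$ has at least $m$ support points, then $Q_\mu$ is an inner product on $H$ which induces the usual topology. We denote its reproducing kernel by $G(t,s)=G_s(t)$ and write $v(t)=v_\mu(t)=G(t,t)$. Then

$$f(t)^2\le v_\mu(t)\,Q_\mu(f),\tag{2.1}$$

with equality only for multiples of $G_t$. For all other designs we put $\max v_\mu=\infty$.

By a *dilation* with factor $a$ we mean the map $t\mapsto at$, combined with multiplication of the image measure by $a^{1-2m}$. It multiplies $Q_\mu$ by $a^{1-2m}$ and $v_\mu$ by $a^{2m-1}$, and it preserves optimality for both criteria below.

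The first lemma is due to Speckman (1979) and Li (1982). We include the short proof.

**Lemma 2.1.** *Let $\mu=\lambda^{-1}\sum\delta_{t_i}$ have at least $m$ support points. For every $t\in I$,*

$$\inf_{a\in\mathbb R^n}\sup_{g\in\mathcal F_\rho}\mathbb E\,(g(t)-a^TY)^2=\rho^2v_\mu(t),$$

*and the infimum is attained by the smoothing spline.*

**Proof.** Let $b$ be the supremum of $|g(t)-\sum a_ig(t_i)|$ over $\mathcal F_1$. The maximal risk is $\rho^2(b^2+\lambda|a|^2)$. The Cauchy–Schwarz inequality gives $f(t)^2\le(b^2+\lambda|a|^2)Q_\mu(f)$ for all $f\in H$, so this risk is at least $\rho^2v(t)$. The smoothing spline has weights $a_i=G(t,t_i)/\lambda$ and bias $-\int G_t^{(m)}g^{(m)}$. Hence its risk is at most $\rho^2Q_\mu(G_t)=\rho^2v(t)$. □

A design is *$G$-optimal* if it minimizes $\max_I v_\mu$ among the designs of its size. The *$G$-efficiency* of a design is this minimum divided by its own value of $\max_I v_\mu$.

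Next let $\varphi_i(t)=t^{i-1}$ for $i\le m$. For $i>m$ let $\varphi_i$ be the $m$-fold integrals, taken from the left end of $I$, of an orthonormal basis of $L^2(I)$. The matrix $(Q_\mu(\varphi_i,\varphi_j))_{i,j\ge1}$ differs from the identity by a trace class operator. A design is *$D$-optimal* if it maximizes the Fredholm determinant

$$D(\mu)=\det\big(Q_\mu(\varphi_i,\varphi_j)\big)_{i,j\ge1}$$

among the designs of its size. This is the Bayesian $D$-criterion [see Chaloner and Verdinelli (1995)] for the prior of Wahba (1978).

Let us compare these definitions with those of Dette, Melas and Pepelyshev (2011), in the form given in their preprint of 2007. For $n$ distinct points they take a basis $\varphi$ of the natural splines which starts with the monomials. Let $X$ be its design matrix, $B$ its penalty matrix and $V$ the nonsingular block of $B$. Then

$$D(\mu)=\lambda^{-n}\det(X^TX+\lambda B)/\det V .$$

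They maximize $\det(X^TX+\lambda B)$, which changes when the basis functions are rescaled in a design-dependent way. Division by $\det V$ removes this dependence. Their $G$-criterion is based on $\sigma^2\varphi(t)^T(X^TX+\lambda B)^{-1}\varphi(t)$. This equals $\rho^2v_\mu(t)$ at the design points, but elsewhere it is only a lower bound, because it restricts $f$ in (2.1) to natural splines. For these reasons our designs differ from those in their tables.

The next lemma is of the standard equivalence type [see Pukelsheim (1993)].

**Lemma 2.2.** *Let $c=\max_I v_\mu<\infty$.*

*(a) If $v_\mu=c$ on the support of $\mu$, then $\mu$ is the unique $D$-optimal design of its size.*

*(b) For every size there is a unique $G$-optimal design. The design $\mu$ is $G$-optimal if and only if there is a measure $\nu\ge0$ on the set $\{v_\mu=c\}$ such that*

$$u(t):=\int G(t,s)^2\,\nu(ds)\le1\ \text{ on }I,\quad\text{with equality on the support of }\mu.\tag{2.2}$$

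**Proof.** Let $\mu'$ be another design of the same size.

(a) On $(H,Q_\mu)$ the form $Q_{\mu'}-Q_\mu$ is represented by the operator $T=\int G_t\otimes G_t\,d(\mu'-\mu)$. Its trace is $\int v\,d(\mu'-\mu)\le0$. Therefore $D(\mu')/D(\mu)=\det(1+T)\le e^{\operatorname{tr}T}\le1$. Equality requires $T=0$, that is, $\mu'=\mu$.

(b) The functional $\max v_\mu=\sup_f\|f\|_\infty^2/Q_\mu(f)$ is weakly lower semicontinuous, so a minimizer exists. The derivative of $v(s)$ in the direction $\mu'-\mu$ is $-\int G_s^2\,d(\mu'-\mu)$, uniformly in $s$. If $\mu$ is optimal, then for each $\mu'$ this derivative is nonnegative at some point of $\{v=c\}$. By the minimax theorem there is a probability measure $\nu$ on this set with $\int u\,d(\mu'-\mu)\le0$ for all $\mu'$. After normalization this is (2.2).

Conversely, assume (2.2) and $v_{\mu'}\le c$. By (2.1), $Q_{\mu'}(G_s)\ge c$ on the support of $\nu$. On the other hand,

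$$\int Q_{\mu'}(G_s)\,\nu(ds)=c\,\nu(I)+\int u\,d(\mu'-\mu)\le c\,\nu(I).$$

Hence $u=1$ on the support of $\mu'$, and for $\nu$-almost every $s$ the function $G_s$ also reproduces the value at $s$ with respect to $Q_{\mu'}$. Subtracting the two reproducing identities gives $G_s\cdot(\mu'-\mu)=0$. We multiply by $G_s$ and integrate with respect to $\nu$. This yields $u\cdot(\mu'-\mu)=0$, and so $\mu'=\mu$. □

**Lemma 2.3.** *If $|I|\ge2$ and $v_\mu\le c$, then $\|f\|_{H^m}^2\le C\,Q_\mu(f)$ for all $f\in H$, where $C$ depends only on $m$ and $c$.*

**Proof.** Choose $h$ so large that an interval of length $h$ carries a smooth bump function $f$ with maximum $1$ and $\int (f^{(m)})^2\le1/(2c)$. By (2.1), every subinterval of length $h$ has $\mu$-mass at least $1/(2c)$.

If $|I|<2mh$, the assertion follows from $\|f\|_\infty^2\le cQ_\mu(f)$. Otherwise divide $I$ into intervals $J$ with lengths between $2mh$ and $4mh$. Each $J$ contains $m$ subintervals of length $h$ at mutual distance at least $h$. For points $s_1,\dots,s_m$, one from each of them, polynomial interpolation gives

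$$\|f\|^2_{H^m(J)}\le C\Big(\int_J(f^{(m)})^2+\sum f(s_i)^2\Big).$$

Now average each $s_i$ with respect to $\mu$ and sum over $J$. □

**Proposition 2.4.** *Let $\mu$ be a design of size $N=n/\lambda$ on $[-1,1]$ with $c=\max v_\mu<\infty$. Let $t_i$ be the $(i-\frac12)/n$-quantile of $\mu/N$, and put $\mu_n=\lambda^{-1}\sum\delta_{t_i}$. Then $|Q_{\mu_n}(f)-Q_\mu(f)|\le C_m(c/\lambda)\,Q_\mu(f)$ for all $f\in H$, where $C_m$ depends only on $m$.*

**Proof.** The two distribution functions differ by at most $1/(2\lambda)$, so the left side is at most $\lambda^{-1}\int|ff'|$. If $c\le1$, we dilate so that $c$ becomes $1$ and obtain $\int|ff'|\le C_mc\,Q_\mu(f)$ from Lemma 2.3. If $c>1$, the same bound follows from $\|f\|_\infty^2\le cQ_\mu(f)$. □

Note that $c/\lambda$ is the maximal risk divided by $\sigma^2$. Rounding therefore has a negligible effect whenever the risk is small compared with the variance of one observation.

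# 3 Designs with constant risk and elliptic functions

In this section and the next, $m=2$. Let $I=[-L,L]$. For $t>-L$ define $x,y,z$ by

$$x(t)f_0^2-2y(t)f_0f_1+z(t)f_1^2=\min\Big\{\int_{-L}^t f''^2+\int_{[-L,t]}f^2d\mu\ :\ f(t)=f_0,\ f'(t)=f_1\Big\}.\tag{3.1}$$

This quadratic form is the information filter of linear smoothing theory, and (3.5) below is the two-filter formula [see Fraser and Potter (1969)].

**Lemma 3.1.** *The functions $x,y,z$ are the unique solution of*

$$dx=d\mu-y^2dt,\qquad y'=x-yz,\qquad z'=2y-z^2\tag{3.2}$$

*with $x$ right continuous, $x(-L)=\mu(\{-L\})$ and $y(-L)=z(-L)=0$.*

**Proof.** After the distribution function of $\mu$ is subtracted from $x$, (3.2) is an ordinary differential system with a unique local solution. As long as this solution exists, differentiation shows that

$$\int_{-L}^t f''^2+\int_{[-L,t]}f^2d\mu=\big(xf^2-2yff'+zf'^2\big)(t)+\int_{-L}^t(f''+yf-zf')^2 .$$

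The last integral can be made zero for any prescribed $f(t)$ and $f'(t)$, which gives (3.1). The minimum in (3.1) lies between $0$ and the value for a linear function. So the solution stays bounded and exists on all of $I$. □

**Lemma 3.2.** *(a) Let $k>0$, and let $y$ be a positive even solution on $(-b,b)$ of*

$$y'^2=4y^3-\gamma y+k^2,\qquad y''=6y^2-\gamma/2\tag{3.3}$$

*for some constant $\gamma$. Then $y$ and*

$$x=\frac{k+3y'}2,\qquad z=\frac{k+y'}{2y}\tag{3.4}$$

*solve (3.2) on $(-b,b)$ with $d\mu=(10y^2-\frac34\gamma)\,dt$.*

*(b) Let $\mu$ be a symmetric design with $\max v_\mu<\infty$ and without atoms in $(-b,b)$. Then $v_\mu\equiv1/k$ on $(-b,b)$ if and only if the functions in (3.1) have the form (a) there. In this case*

$$\min\{Q_\mu(f):f(t)=f_0,\ f'(t)=f_1\}=kf_0^2+\frac{k}{y(t)}f_1^2\qquad(|t|\le b).$$

**Proof.** For functions of the form (3.4) the equation $y'=x-yz$ is an identity. The equation $z'=2y-z^2$ is equivalent to

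$$2yy''-y'^2+k^2=8y^3 .$$

This follows from (3.3). Conversely, it implies that $\gamma=(4y^3+k^2-y'^2)/y$ is constant, and hence it implies (3.3). Finally $x'+y^2=10y^2-\frac34\gamma$. This proves (a).

For (b) write $\tilde x(t)=x(-t)$, and define $\tilde y,\tilde z$ in the same way. By symmetry, for $|t|<b$,

$$\min\{Q_\mu(f):f(t)=f_0,\ f'(t)=f_1\}=(x+\tilde x)f_0^2-2(y-\tilde y)f_0f_1+(z+\tilde z)f_1^2 .\tag{3.5}$$

The inverse of the matrix of this form is the Gram matrix of $G_t$ and $\partial_tG_t$, whose first row is $(v,v'/2)$. Thus $v\equiv1/k$ if and only if $y=\tilde y$ and $x+\tilde x=k$. Both conditions hold for the functions in (a), and then $z+\tilde z=k/y$. The formula for the minimum extends to $t=\pm b$ by continuity.

Conversely, suppose that both conditions hold. Adding the equations for $y'$ at $t$ and $-t$ gives $y(z+\tilde z)=k$, so $y>0$. Since $(z+\tilde z)'=\tilde z^2-z^2$, we get $z-\tilde z=y'/y$. This gives the formula for $z$ in (3.4), and the formula for $x$ follows from $x=y'+yz$. As shown above, (3.3) then holds. □

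The nonconstant solutions of (3.3) are translates of the Weierstrass function $\wp$ with invariants $g_2=\gamma$ and $g_3=-k^2$, or of one of its degenerate forms [see Whittaker and Watson (1927)].

# 4 $D$- and $G$-optimal designs for the cubic smoothing spline

Put $N_*=15+3\sqrt{13}=25.81\ldots$ and $\theta_0=(1+\sqrt{13})/2=2.3027\ldots$ For $9/4\le\theta\le\theta_0$ define

$$\alpha=\frac{3\theta}{3-\theta},\qquad \beta=\frac{\theta^2(5-2\theta)}{3-\theta},\qquad K=\frac{\theta(5\theta-\theta^2-3)}{3-\theta},\qquad \gamma=\frac{4\theta^3}{3-\theta},\tag{4.1}$$

and let $P(y)=4y^3-\gamma y+K^2$. Direct calculation gives $\beta=3\theta^2-\theta-K$ and

$$P(\theta)=(2\theta^2-K)^2,\qquad 2\theta^2-K=\frac{\theta(3+\theta-\theta^2)}{3-\theta},\qquad P'(\theta)=\frac{4\theta^2(9-4\theta)}{3-\theta}.\tag{4.2}$$

The quantity $\hat\gamma=\gamma K^{-4/3}$ satisfies

$$\hat\gamma^3=\frac{64\,\theta^5(3-\theta)}{(5\theta-\theta^2-3)^4}.$$

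The logarithmic derivative of the right side exceeds $2.17-1.44-0.63>0$, and its values at $9/4$ and $\theta_0$ are $26.81\ldots$ and $27.176\ldots$ So there is a unique $\theta_1\approx2.2768$ with $\hat\gamma=3$, and

$$3<\hat\gamma<3.0066\qquad\text{for }\theta_1<\theta<\theta_0 .\tag{4.3}$$

For these $\theta$ the polynomial $P$ has three distinct real roots. Let $e$ be its smaller positive root. By (4.2), $P(\theta)>0$ and $P'(\theta)<0$, so $\theta<e$. Define

$$\tau=\int_\theta^e\frac{dy}{\sqrt{P(y)}},\qquad y(t)=\wp(t+\omega;\gamma,-K^2),$$

where $\omega$ is the half-period with $\wp(\omega)=e$. The function $y$ is even and solves (3.3) with $k=K$. It increases from $\theta$ to $e$ on $[-\tau,0]$, and $y'(-\tau)=2\theta^2-K$. On the interval $[-1-\tau,1+\tau]$ we consider the measure

$$\mu_\theta=\alpha(\delta_{-1-\tau}+\delta_{1+\tau})+\beta(\delta_{-\tau}+\delta_\tau)+\Big(10\,y(t)^2-\frac34\gamma\Big)1_{\{|t|<\tau\}}\,dt .\tag{4.4}$$

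**Theorem 4.1.** *Let $m=2$. For every $N>0$ the $D$-optimal design of size $N$ on $[-1,1]$ is unique. It is given as follows, where $k_D=1/\max v_\mu$.*

*(i) If $N\le6$, it has equal masses at $-1$ and $1$, and $k_D=N/2$.*

*(ii) If $6<N\le N_*$, it puts the proportion $\frac16\big(1+\sqrt{1+18/N}\big)$ at each of the points $\pm1$ and the rest at $0$. With $\theta=3\sqrt{N/(N+18)}$ we have $k_D=2\theta^2(6-\theta)/(9-\theta^2)$.*

*(iii) If $N>N_*$, there is a unique $\theta\in(\theta_1,\theta_0)$ with*

$$N=\frac43(1+\tau)^3K+\frac16(1+\tau)^4\gamma .\tag{4.5}$$

*The design is the image of $(1+\tau)^3\mu_\theta$ under $t\mapsto t/(1+\tau)$, and $k_D=(1+\tau)^3K$.*

**Proof.** We verify the condition of Lemma 2.2(a). In case (i), the space $H$ is the orthogonal sum of the linear functions and the functions vanishing at $\pm1$. This gives

$$v(t)=\frac{1+t^2}N+\frac{(1-t^2)^2}6,$$

which is at most $v(\pm1)=2/N$ if $N\le6$.

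We treat the other two cases together. In case (ii) we put $\tau=0$, we keep the formula for $\alpha$, and we *redefine* $K=2\theta^2(6-\theta)/(9-\theta^2)$. Then $3/2<\theta\le\theta_0$, and the design has mass $\alpha$ at $\pm1$ and mass

$$K-2\theta=\frac{6\theta(2\theta-3)}{9-\theta^2}>0$$

at $0$. In case (iii) we work with $\mu_\theta$. Its density is at least $10\theta^2-\frac34\gamma=\theta^2(30-13\theta)/(3-\theta)$, which is positive because $\theta_0<30/13$. In both cases the outer atoms are separated from the rest of the design by gaps of length $1$.

*The central part.* Let $p(d)=d^2(3-d)/6$. On $[0,1]$, the minimum of $\int f''^2+\alpha f(1)^2$ subject to $f(0)=f_0$ and $f'(0)=f_1$ is $\theta(f_0+f_1)^2$. It is attained by

$$f(d)=f_0+f_1d-\theta(f_0+f_1)\,p(d).\tag{4.6}$$

In case (iii) it follows that $(x,y,z)=(\theta+\beta,\theta,\theta)$ at $t=-\tau$. These are the values (3.4) for $k=K$, $y=\theta$ and $y'=2\theta^2-K$. By Lemmas 3.1 and 3.2, $v\equiv1/K$ on $[-\tau,\tau]$. In both cases

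$$\min\{Q_\mu(f):f(\tau)=f_0,\ f'(\tau)=f_1\}=K(f_0^2+f_1^2/q),\tag{4.7}$$

where $q=K/(2\theta)$ in case (ii) and $q=\theta$ in case (iii). In particular $v(\tau)=1/K$.

*The gaps.* The space $H$ is the orthogonal sum of three subspaces: the minimizers in (4.7), the functions vanishing to the right of $\tau$, and the functions vanishing to the left of $\tau$. The reproducing kernel of the last subspace has the value $d^3/3-\theta p(d)^2$ on the diagonal at $\tau+d$. Using (4.6) we obtain

$$Kv(\tau+d)=(1-\theta p)^2+q(d-\theta p)^2+K(d^3/3-\theta p^2),\qquad 0\le d\le1 .$$

With $A=\theta(K-\theta-q\theta)$ this becomes

$$1-Kv(\tau+d)=(\theta-q)d^2+\Big(q\theta-\frac{\theta+K}3\Big)d^3-\frac{q\theta}3d^4+A\,p(d)^2 .\tag{4.8}$$

In each case the formula for $K$ is exactly the condition that (4.8) vanishes at $d=1$. Write the right side as $(\theta-q)d^2(1-d)+d^3\psi(d)$. Then $\psi(1)=0$, and $\psi$ is a linear function plus $A\,d(3-d)^2/36$. So $\psi$ is concave on $[0,1]$ if $A\ge0$.

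In case (ii), the inequality $\theta\ge q$ is equivalent to $\theta^2-\theta-3\le0$, that is, to $\theta\le\theta_0$. Moreover $A=\theta(K-2\theta)/2>0$ and $\psi(0)=\theta-q+(K-2\theta)/6>0$. In case (iii) we have $q=\theta$, $A=3\theta^2(\theta-2)/(3-\theta)>0$ and $\psi(0)=\beta/3>0$. In both cases (4.8) is therefore positive for $0<d<1$. Thus $v\le1/K$, with equality exactly on the support, and the design is the unique $D$-optimal design of its size.

*The size in case (iii).* The density in (4.4) equals $\frac53y''+\gamma/12$. Hence $\mu_\theta$ has mass

$$2\alpha+2\beta-\frac{10}3(2\theta^2-K)+\frac{\gamma\tau}6=\frac43K+\frac{\gamma}6(1+\tau),$$

and dilation gives (4.5). The right side of (4.5) is continuous in $\theta$. As $\theta\uparrow\theta_0$ we have $\tau\to0$, and it tends to $2\alpha+2\beta=N_*$. As $\theta\downarrow\theta_1$ the root $e$ becomes double and $\tau\to\infty$.

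Two values of $\theta$ with the same $N$ would give the same design, by uniqueness. But the design determines $\alpha$, and hence $\theta$, as the boundary mass times the cube of the gap length. So (4.5) defines a bijection from $(\theta_1,\theta_0)$ onto $(N_*,\infty)$. □

The next result gives the exact range in which the Kiefer–Wolfowitz equivalence holds.

**Theorem 4.2.** *For $m=2$, the $D$-optimal design of size $N$ on $[-1,1]$ is $G$-optimal if and only if $N\le N_*$.*

**Proof.** We use Lemma 2.2(b) and write $c=1/k_D$. In case (i) we have $G(t,\pm1)=(1\pm t)/N$, so a multiple of $\delta_{-1}+\delta_1$ satisfies (2.2).

In case (ii) let a dot denote the derivative with respect to $\theta$. All three masses increase with $\theta$, so $\dot\mu$ is a positive measure, and $\int G(t,s)^2\dot\mu(ds)=-\dot v(t)$. The measure $\nu=\dot\mu/(-\dot c)$ satisfies (2.2) provided that $\dot c-\dot v\le0$. Put

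$$h=\frac\theta K=\frac12+\frac3{4\theta}-\frac9{4(6-\theta)},$$

so that $\dot h<0$. By (4.8),

$$c-v(d)=\Big(h-\frac1{2\theta}\Big)d^2+\Big(\frac16-\frac h3\Big)d^3-\frac{d^4}6+\Big(\frac{9\theta}{4(6-\theta)}-\frac34\Big)p(d)^2 .$$

It follows that $(\dot c-\dot v(d))/d^2$ is increasing in $d\in(0,1]$. It vanishes at $d=1$, so it is nonpositive.

In case (iii) we first show that $\dot\tau<0$. Substituting $\xi=y'/K$ in the definition of $\tau$ gives

$$K^{1/3}\tau=\int_0^{\xi_0}\frac{d\xi}{\hat\gamma/2-6\eta^2},\qquad \xi_0=\frac{3+\theta-\theta^2}{5\theta-\theta^2-3}<1,$$

where $\eta$ is the smaller positive root of $4\eta^3-\hat\gamma\eta+1=\xi^2$. As $\theta$ increases, $\hat\gamma$ and $K$ increase and $\eta$ decreases. Also $\dot\xi_0<0$. Hence $\dot\tau<0$. So the inner atoms of the design $\mu$ on $[-1,1]$, which lie at $\pm b$ with $b=\tau/(1+\tau)$, satisfy $\dot b\ne0$.

For $f\in C^1$ the derivative of $\int f\,d\mu$ with respect to $\theta$ has the form

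$$\Lambda_0(f)=\int f\,d\pi+a\,\big(f'(b)-f'(-b)\big),\qquad a\ne0,$$

where $\pi$ is a signed measure on the support $S$ of $\mu$. Since $H$ embeds in $C^{1,1/2}$, the form $Q_\mu$ is differentiable in $\theta$, and $\dot v(t)=-\Lambda_0(G_t^2)$. Therefore $\Lambda_0(G_t^2)=-\dot c$ for $|t|<b$ and for $t=\pm1$.

Suppose that $\mu$ is $G$-optimal. The measure $\nu$ in (2.2) is carried by $\{v=c\}=S$. Put $\Lambda=\Lambda_0+\dot c\,\nu$. The continuously differentiable function $\chi(t)=\Lambda(G_t^2)$ vanishes on $S$, and consequently $\chi'(\pm b)=0$. Hence $\Lambda(\chi)=0$.

Let $T$ be the self-adjoint trace class operator on $(H,Q_\mu)$ which represents the form $(f,h)\mapsto\Lambda(fh)$. Then $\chi(t)=Q_\mu(TG_t,G_t)$ and $\operatorname{tr}T^2=\Lambda(\chi)=0$. So $\Lambda$ vanishes on $H$. This is impossible, because $a\neq0$ and $f\mapsto f'(b)-f'(-b)$ is not given by a measure. □

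Although the equivalence fails for $N>N_*$, it fails by very little.

**Theorem 4.3.** *Let $m=2$ and $N>N_*$. Let $1/k_G$ be the smallest value of $\max v_\mu$ among the designs of size $N$ on $[-1,1]$. Then $k_D<k_G$ and*

$$\tfrac12k_G^{4/3}+1.295\,k_G\ \le\ N\ =\ \tfrac16\hat\gamma\,k_D^{4/3}+\tfrac43k_D\ <\ 0.5011\,k_D^{4/3}+\tfrac43k_D .\tag{4.9}$$

*The $G$-efficiency of the $D$-optimal design exceeds $0.985$ for every $N>0$, and it tends to $1$ as $N\to\infty$.*

**Proof.** The inequality $k_D<k_G$ is Theorem 4.2. The equality and the upper bound in (4.9) are (4.5) and (4.3). Since $k_G$ increases with $N$, we have $k_G\ge2\theta_0^2=7+\sqrt{13}$, so $k_G^{1/3}>2.197$.

For the lower bound we dilate the $G$-optimal design to $[-L,L]$ with $L=k_G^{1/3}/2>1$. The resulting design $\mu$ has $v\le1/8$ and mass $N/L^3$. It suffices to show that this mass is at least $8L+10.36$. By (2.1), $\int f^2d\mu\ge8\|f\|_\infty^2-\int f''^2$ for all $f$. Hence every family of functions with $\sum f^2\le1$ on $[-L,L]$ gives

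$$\mu([-L,L])\ge\sum\Big(8\|f\|_\infty^2-\int f''^2\Big).\tag{4.10}$$

The sum may include an integral over a continuous index. We now construct such a family.

Let $b=L-1$ and $\kappa(t)=e^{-|t|}(\cos t+\sin|t|)$. On $[-b,b]$ we start with the functions $f_s=\sqrt{2/3}\,\kappa(\cdot-s)$, $s\in\mathbb R$, weighted by Lebesgue measure. The integrals of $\kappa^2$, $\kappa\kappa'$, $\kappa'^2$ and $\kappa''^2$ over $(0,\infty)$ are $\frac34$, $-\frac12$, $\frac12$ and $1$. So at every point of $[-b,b]$,

$$\sum f^2=1,\qquad\sum ff'=0,\qquad\sum f'^2=\tfrac23,\qquad\sum f''^2=\tfrac43 .\tag{4.11}$$

The functions $f_s$ with $s>b$ lie in the span of $e^t\cos t$ and $e^t\sin t$. Their vectors $(f(b),f'(b))$ have the Gram matrix

$$\frac16\begin{pmatrix}3&2\\2&2\end{pmatrix}=\frac1{33}\binom23\binom23^{T}+\frac1{66}\binom52\binom52^{T}.$$

We replace them by the two functions $h_1,h_2$ of this span whose vectors are $(2,3)/\sqrt{33}$ and $(5,2)/\sqrt{66}$. We make the reflected replacement for $s<-b$. This preserves (4.11).

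Next we extend every member of the family to $[b,L]$ by

$$f(b+d)=f(b)+f'(b)\,d+\epsilon\,\big(f(b)+f'(b)\big)W(d),\qquad W(d)=\tfrac12d^2(3-d),$$

with $\epsilon=0.1$ for $h_1$ and $\epsilon=-0.7$ for all other members. The extension to $[-L,-b]$ is the reflected one. From (4.11),

$$\sum f(b+d)^2=1+\frac{22\,d^2-W\,(30.2+6.8\,d-14.95\,W)}{33}.$$

Since $d^2\le W\le d$, the bracket is at least $22.05$, and the sum is at most $1$. Moreover,

$$\sum\int_b^Lf''^2=\frac{44.85}{33},\qquad h_1(L)=\frac{5.5}{\sqrt{33}},\qquad h_2\Big(b+\frac17\Big)=\frac{36}{7\sqrt{66}} .$$

For $|s|\le b$ we use $\|f_s\|_\infty^2\ge2/3$. The right side of (4.10) is then at least

$$2b\Big(\frac{16}3-\frac43\Big)+2\Big(\frac{242-44.85}{33}+\frac{8\cdot36^2}{49\cdot66}\Big)>8b+18.36=8L+10.36 .$$

This proves (4.9).

If $k_D\le0.985\,k_G$, then (4.9) gives $0.0088\,k_G^{1/3}<0.0184$, which contradicts $k_G^{1/3}>2.197$. For $N\le N_*$ the efficiency is $1$. Finally, $\hat\gamma\to3$ as $N\to\infty$, so (4.9) gives $k_D/k_G\to1$. □

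# 5 $G$-optimal designs for splines of arbitrary order

Now let $m\ge1$ be arbitrary. The reproducing kernel for Lebesgue measure on the real line is $\kappa(t-s)$, where we now write

$$\kappa(t)=\frac1{2\pi}\int\frac{e^{i\omega t}\,d\omega}{1+\omega^{2m}},\qquad c_m=\kappa(0)=\frac1{2m\sin(\pi/2m)},\qquad \frac1{\nu_0}:=\int\kappa^2=\frac{2m-1}{2m}\,c_m .$$

For $m=2$ this is the equivalent kernel of Silverman (1984).

**Theorem 5.1.** *Let $m\ge1$, and let $\mu$ be the $G$-optimal design of size $N$ on $[-1,1]$.*

*(i) There is a constant $R_m$ such that, for all sufficiently large $N$, the following holds on the interval $|t|<1-R_mN^{-1/(2m)}$. The function $v_\mu$ is identically equal to its maximum, and $\mu$ has a smooth positive density. If $m=2$, this density is $10y^2-\frac34\gamma$, where $y$ is an even solution of (3.3) with $k=k_G$ and some constant $\gamma$.*

*(ii) As $N\to\infty$, $\max v_\mu=(1+o(1))\,c_m\,(N/2)^{-(2m-1)/(2m)}$.*

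*(iii) As $N\to\infty$, the $G$-efficiency of the uniform design tends to $1/(2m)$.*

**Proof.** *Step 1: the uniform design.* Let $f$ minimize $\int_0^\infty\big((f^{(m)})^2+f^2\big)$ subject to $f(0)=1$. Then $f^{(2m)}=(-1)^{m+1}f$ and $f^{(j)}(0)=0$ for $m\le j\le2m-2$. The minimum equals $(-1)^mf^{(2m-1)}(0)$.

The decaying solutions of this equation are annihilated by an operator $\partial^m+a_1\partial^{m-1}+\cdots$, whose characteristic roots are the zeros of $1+(-1)^m\zeta^{2m}$ in the left half plane. Thus

$$a_1=\sum_{j=1}^m\sin\frac{(2j-1)\pi}{2m}=2m\,c_m .$$

Applying this operator to $f^{(m)}$ at $0$ shows that the minimum is $1/a_1$.

For Lebesgue measure on a finite interval, the value of $v$ at an end point therefore decreases to $2mc_m$ as the length tends to infinity. At any other point, $v$ is at most the end point value for the longer of the two adjacent subintervals. By dilation, the uniform design of size $N$ has

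$$\max v=(1+o(1))\,2m\,c_m(N/2)^{-(2m-1)/(2m)} .$$

So (iii) follows from (ii).

We dilate the $G$-optimal design to $[-L,L]$ so that $\max v=c:=c_m$. By the last display, $L\to\infty$ as $N\to\infty$. Let $\nu$ and $u$ be as in Lemma 2.2(b), and put

$$w=c-v\ge0,\qquad r=1-u\ge0 .$$

Then $w\cdot\nu=0$ and $r\cdot\mu=0$. Below, $C$ and $\delta$ denote positive constants which depend only on $m$.

*Step 2: uniform bounds.* We use exponential weights as in Agmon (1982). Let $\phi(t)=\exp\big(\delta\sqrt{1+(t-s)^2}\big)$. By the Leibniz rule,

$$Q_\mu(\phi G_s)\le Q_\mu(G_s,\phi^2G_s)+C\delta\|\phi G_s\|_{H^m}^2 .$$

The first term on the right is $e^{2\delta}v(s)$. For small $\delta$, Lemma 2.3 therefore gives $Q_\mu(\phi G_s)\le C$ and $\|\phi G_s\|_{H^m}\le C$.

In particular the functions $G_s$ are uniformly Hölder continuous. Since $G(s,s)=c$ on the support of $\nu$ and $u\le1$, we get $\nu(J)\le C$ for all intervals $J$ of length one. It follows that

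$$\mu(J)=\int\nu(ds)\int_JG_s^2\,d\mu\le C\int e^{-2\delta\operatorname{dist}(s,J)}\nu(ds)\le C .$$

The equation

$$(-1)^mG_s^{(2m)}+G_s\,\mu=\delta_s\quad\text{in }(-L,L)\tag{5.1}$$

now yields $|G_s^{(j)}(t)|\le Ce^{-\delta|t-s|}$ for $j\le2m-1$.

*Step 3: the limit in the interior.* Take any sequence with $L\to\infty$, and translate the intervals so that both end points recede to infinity. Along a subsequence $\mu$ and $\nu$ converge vaguely, and $G$ and $u$ converge locally uniformly. In this step the same letters denote the limits. They satisfy the bounds of Step 2, the reproducing property on $H^m(\mathbb R)$, and the relations $w,r\ge0$ and $w\cdot\nu=r\cdot\mu=0$. We claim that

$$\mu=dt,\qquad\nu=\nu_0\,dt,\qquad G(t,s)=\kappa(t-s).\tag{5.2}$$

Put $\eta=\mu-dt$. We apply (2.1) first to $\mu$ and the translates of $\kappa$, and then to Lebesgue measure and $G_s$. This gives

$$a:=\kappa^2*\eta\ge0\ \text{ on }\mathbb R,\qquad \int G_s^2\,d\eta\le0\ \text{ on the support of }\nu .$$

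Let $\chi\ge0$ be smooth, compactly supported and equal to $1$ near $0$, and put $\chi_R=\chi(\cdot/R)$. Then

$$\nu_0\int\chi_R\,a\,dt\le\int\Big\{\nu_0\,(\kappa^2*\chi_R)(t)-\int\chi_R(s)G(t,s)^2\nu(ds)\Big\}\eta(dt).$$

By Taylor's formula and Step 2, the right side equals

$$\int\chi_R\,r\,d\eta+\int\chi_R'\,M\,d\eta+O(1/R),\qquad M(t)=\int(t-s)G(t,s)^2\nu(ds).$$

The first integral is $-\int\chi_R\,r\,dt\le0$. The function $M$ is bounded and Lipschitz, so the second integral is bounded in $R$. Hence $a$ is integrable. Being Lipschitz, it tends to $0$ at infinity.

The Fourier transform of $\kappa^2$ is smooth and strictly positive. Convolution with $\kappa^2$ is therefore injective on signed measures of uniformly bounded local mass. Consequently the translates of $\eta$ tend vaguely to $0$ at infinity. By a partition of unity, $\int\chi_R'M\,d\eta$ is a sum of $O(R)$ terms which are uniformly $o(1/R)$, so it tends to $0$. We conclude that $a=0$ and $\eta=0$. Then $G(t,s)=\kappa(t-s)$ and $u\equiv1$, and injectivity gives $\nu=\nu_0\,dt$. This proves (5.2).

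*Step 4: equations for $w$ and $r$.* We return to finite $L$. Let $f_1,\dots,f_{2m}$ be the fundamental system of $(-1)^mf^{(2m)}+f\mu=0$ with standard initial values at a fixed point. For $s<t$ the kernel solves this equation in each variable, so $G(s,t)=\sum A_{il}f_i(s)f_l(t)$ with constant coefficients. We apply the Leibniz rule to $v=\sum A_{il}f_if_l$ and, using (5.1), to $u=\int G_s^2\,\nu(ds)$. The result is

$$(-1)^mw^{(2m)}=2v\,\mu-F_1\,dt,\qquad(-1)^mr^{(2m)}=2\mu-2c\,\nu+F_2\,dt,\tag{5.3}$$

where

$$F_1=(-1)^m\sum_{j=1}^{2m-1}\binom{2m}j\sum_{i,l}A_{il}f_i^{(j)}f_l^{(2m-j)},\qquad F_2=(-1)^{m+1}\sum_{j=1}^{2m-1}\binom{2m}j\int G_s^{(j)}G_s^{(2m-j)}\nu(ds).$$

Consider a sequence as in Step 3. The limits (5.2) have no atoms, so the distribution functions of $\mu$ and $\nu$ converge locally uniformly. By the integrated differential equations, so do the derivatives up to order $2m-1$ of $f_i$ and of $G_s-\kappa(\cdot-s)$. The coefficients $A_{il}$ converge because $G$ does. Hence $F_1$ and $F_2$ converge locally uniformly, outside a countable set. Their limits can be read off from (5.3) with $w=r=0$: they are $2c$ and $2c\nu_0-2=2/(2m-1)$.

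Since the sequence was arbitrary, for every $\epsilon>0$ there is an $R$, independent of $L$, such that

$$w+r\le\epsilon,\qquad|F_1-2c|\le\epsilon,\qquad\Big|F_2-\frac2{2m-1}\Big|\le\epsilon\qquad\text{a.e. on }|t|\le L-R .\tag{5.4}$$

*Step 5: $w$ vanishes identically.* We use an iteration of the kind which proves compact support in nonlinear higher order equations [see Bernis (1986)]. Let $\epsilon$ be small, and let $\chi\ge0$ be smooth and supported in the region (5.4). From (5.3) and $w\cdot\nu=r\cdot\mu=0$,

$$\delta\int\chi(w+r)\le(-1)^m\int\chi\big(w\,r^{(2m)}-r\,w^{(2m)}\big)=(-1)^m\sum_{j=1}^{2m}\binom{2m}j\int r\,\chi^{(j)}w^{(2m-j)} .\tag{5.5}$$

By (5.3) we also have $(-1)^mw^{(2m)}\ge-C$ in this region. If the region contains $[t-h,t+h]$, it follows that

$$|w^{(j)}(t)|\le C\Big(h^{-j-1}\int_{t-h}^{t+h}w+h^{2m-j}\Big),\qquad j\le2m-1 .\tag{5.6}$$

To see this, add a multiple of $(\cdot-t)^{2m}$ to $w$ so that the derivative of order $2m-1$ becomes monotone. On the middle half of $[t-h,t+h]$ this derivative lies between its averages against bump functions on the two outer quarters. Integration by parts bounds these averages, and the lower derivatives follow by interpolation.

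Fix $t_0$ with $|t_0|\le L-R-1$. For $\frac12\le\ell\le1$ put

$$\Phi(\ell)=\int_{|t-t_0|\le\ell}(w+r),\qquad h=\Phi(\ell)^{1/(2m+1)} .$$

If $h>0$, then (5.6) gives $|w^{(j)}|\le Ch^{2m-j}$ for $|t-t_0|\le\ell-h$. For $A\geq1$ choose $\chi$ supported in this set, equal to $1$ for $|t-t_0|\le\ell-(A+1)h$, and with $|\chi^{(j)}|\le C(Ah)^{-j}$. By (5.5),

$$\Phi\big(\ell-(A+1)h\big)\le CA^{-1}\Phi(\ell)\le\tfrac12\Phi(\ell),$$

if $A$ is a sufficiently large constant. We iterate this inequality, starting from $\Phi(1)\le2\epsilon$. The total loss of radius is at most $(A+1)\sum_{j\ge0}(2^{1-j}\epsilon)^{1/(2m+1)}$, which is less than $\frac12$ for small $\epsilon$. Hence $\Phi(\frac12)=0$.

We have shown that $v\equiv c$ on $|t|\le L-R-1$. By (5.3), $\mu$ has the density $F_1/(2c)$ there. The formula for $F_1$ shows that this density is continuous, and then by induction that it is smooth. By (5.4) it is within $\epsilon/(2c)$ of $1$. The remaining mass is at most $C(R+1)$, and $\epsilon$ was arbitrarily small. So the total mass $NL^{1-2m}$ is $2L(1+o(1))$, which means $L\sim(N/2)^{1/(2m)}$.

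Undoing the dilation gives (ii) and the first part of (i). The $G$-optimal design is symmetric because it is unique, so the statement for $m=2$ follows from Lemma 3.2(b). □

# 6 Some examples

**Example 6.1.** For $m=1$ both problems are elementary. The design $\mu=a^2dt+a(\delta_{-1}+\delta_1)$ has size $N=2a^2+2a$ and kernel $G(t,s)=e^{-a|t-s|}/(2a)$. Thus $v$ is constant and $\mu$ is $D$-optimal. A multiple of $\partial\mu/\partial a$ satisfies (2.2), so $\mu$ is also $G$-optimal for every $N$.

**Example 6.2.** Table 1 evaluates the formulas of Theorem 4.1. For $N>N_*$ the inner atoms lie at $\pm b$, and the density is carried by $(-b,b)$.

**Table 1:** *$D$-optimal designs $\mu/N$ for the cubic smoothing spline on $[-1,1]$*

| $N$ | weight at each of $\pm1$ | $b$ | weight at each of $\pm b$ | mass of the density | $N\max v$ |
|---|---|---|---|---|---|
| $\le6$ | 0.500 | – | – | 0 | 2.00 |
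| $N_*$ | 0.384 | 0 | 0.232 (one atom) | 0 | 2.43 |
| $10^2$ | 0.318 | 0.33 | 0.108 | 0.15 | 2.95 |
| $10^3$ | 0.214 | 0.65 | 0.072 | 0.43 | 4.39 |
| $10^4$ | 0.134 | 0.81 | 0.046 | 0.64 | 6.97 |

As $N\to\infty$ we have $\theta\to\theta_1$. The gap length $1-b$, the weight of a boundary atom and the weight of an inner atom are then asymptotically constant multiples of $N^{-1/4}$, with constants close to $1.82$, $1.58$ and $0.53$. So the design converges weakly to the uniform design. Nevertheless, by Theorems 4.3 and 5.1, the maximal risk of the uniform design is asymptotically four times as large. To reach the same maximal risk it needs $4^{4/3}\approx6.35$ times as many observations.

For $m=2$ and $N>N_*$ we have not determined the $G$-optimal design completely. Theorem 4.3 locates its maximal risk within about $1.5\%$, and Theorem 5.1 describes it for large $N$ outside the boundary layers. A formal count of the junction conditions suggests that these layers contain infinitely many atoms when $N$ is large. We have no proof of this.
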